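\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The price of equal precision in sample allocation\\ when subpopulations borrow strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
If every subpopulation is estimated from its own sample, the allocation which equalizes the precisions also makes the worst of them as good as possible. This fails for small area estimators, because a unit sampled in one subpopulation carries information about the others. We determine exactly how much can be lost. When sampling is equally expensive in all subpopulations, the mean squared error under the equal-precision allocation is at most $4/3$ of the minimax value. This holds for the best linear unbiased predictor in every linear mixed area-level model and for the Bayes estimator under every log-concave prior, for any number of subpopulations and any sample size. The constant is sharp. The result is a Bayesian version of the Kiefer--Wolfowitz equivalence theorem: Bayesian $D$-optimal designs have $G$-efficiency at least $3/4$. We also find the sharp bounds for unequal costs, for unequal budgets and for priors which are not log-concave. Under equal costs, nothing is lost in nested and conditional autoregressive models, and in every linear model the rule of giving each next unit to the least precise subpopulation loses at most a factor $2$, up to a correction for discreteness. In two-stage sampling the allocation is obtained from an eigenproblem.
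\end{abstract}

\section{Introduction}
Let a population be divided into subpopulations $U_1,\ldots,U_J$ with unknown parameters $\theta_1,\ldots,\theta_J$. We put the parameters on the scale on which precisions are to be compared. For instance, if they are logarithms of means, then mean squared errors (MSE's) play the role of squared coefficients of variation. A sample of $n_j$ units from $U_j$ gives a direct estimator of $\theta_j$ with variance $\sigma_j^2/n_j$. If $n_1+\ldots+n_J=n$ is fixed, the largest of these variances is minimal exactly when all of them are equal.

This coincidence of {\em equal} and {\em optimal} precision lies behind the eigenproblem method of allocation. The method was introduced by Niemiro and Weso\l owski (2001) and extended to a wide class of two-stage schemes by Weso\l owski and Wieczorkowski (2015), referred to below as WW. See also Khan and Weso\l owski (2019). These papers deal with direct estimators.

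Estimates for subpopulations, however, are often obtained by combining the direct estimators through a model, as in Fay and Herriot (1979) and Rao and Molina (2015). Put $w_j=n_j/\sigma_j^2$. In a linear model the MSE's are then the diagonal entries of $(Q+\diag(w))^{-1}$, where $Q$ is determined by the model, so each of them depends on the whole allocation. It may now pay to oversample a subpopulation which is already precise enough, for the sake of the others. Allocation for such estimators has been studied for particular composite estimators and models, see Longford (2006), Choudhry, Rao and Hidiroglou (2012) and Molefe and Clark (2015). We ask how far from optimal equal precision can be, over all models.

We say that an allocation has equal precision at level $T$ if the MSE equals $T$ in every sampled subpopulation and is at most $T$ in the others. There is exactly one such allocation for each $T$. Let
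\be\label{phi}
\varphi(s)=\begin{cases}1-s/4, & 0<s\le 2,\\ 1/s, & s\ge 2,\end{cases}
\qquad\qquad \rho=\frac{\max_j\sigma_j^2}{\min_j\sigma_j^2}.
\ee
Our main result is that {\em no allocation of the same total size has all its MSE's below $\varphi(\rho)T$}. It holds in every linear model, and also for the non-linear Bayes estimator under every log-concave prior, which allows for example range and order restrictions or Laplace random effects. The function $\varphi$ cannot be improved at any point. In particular, for $\rho=1$ the worst-case price of equal precision is exactly $4/3$ in MSE, or about $15.5\%$ in root MSE. Without log-concavity the price is unbounded, already for two subpopulations.

The same question arises in the design of experiments. Kiefer and Wolfowitz (1960) proved that, without prior information, a design maximizing the determinant of the information matrix ($D$-optimality) also minimizes the largest prediction variance ($G$-optimality). With a prior, the $D$-optimal design still equalizes the variances on its support, see Pilz (1991) and Chaloner and Verdinelli (1995), but the two criteria differ, cf. Johnson, Moore and Ylvisaker (1990). For independent non-normal parameters, equalization appears as the condition for maximal information in Lozano, Tulino and Verd\'u (2006). The closest result we know is that of Camilleri, Katz-Samuels and Jamieson (2021), who bound the minimax variance from above by the variance of the regularized $D$-optimal design. We prove the matching lower bound with the best constant. We are not aware of an earlier comparison of the two criteria by a universal constant.

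The constant $4/3$ is familiar as the price of anarchy in routing with linear latencies, due to Roughgarden and Tardos (2002). Our way of combining an equilibrium condition with an inequality between two arbitrary allocations follows the proof of their theorem by Correa, Schulz and Stier-Moses (2008). The new step is the inequality itself, Theorem \ref{key}(ii). Its proof uses the derivative of the posterior covariance together with the Brascamp--Lieb inequality, a pair of tools known from stochastic localization, see Eldan (2013).

Section 2 contains this inequality and its consequences for single-stage sampling, including models in which equal precision is exactly optimal and a unit-by-unit allocation rule. Two-stage sampling is treated in Section 3, where the eigenproblem of WW reappears. Extremal examples are given in Section 4 and conclusions in Section 5.

\section{The price of equal precision in single-stage sampling}
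We begin with an inequality for general information matrices and then apply it to allocations. We write $A\preceq B$ if $B-A$ is non-negative definite, and $e_j$ for the $j$th unit vector. Sample sizes are real numbers, except in Remark \ref{integer} and Subsection \ref{seq}.

\subsection{Comparison of two allocations - generalities}
Let $W\succeq 0$ be the $J\times J$ information matrix of the sample. For uncorrelated direct estimators with variances $1/w_j$ it is $W=\diag(w)$, where $w_j=0$ means that $U_j$ is not sampled. We consider two kinds of models. Each defines an MSE matrix $C(W)$, a positive definite matrix $K$ with $\E K=C(W)$, and a function $H(W)$.

\medskip
{\bf Linear model (L).} For a given matrix $Q\succeq 0$,
$$
C(W)=K=(Q+W)^{-1},\qquad H(W)=\log\det(Q+W).
$$
If $\theta=X\beta+\zeta$, with fixed effects $\beta$ and centred random effects $\zeta$ of non-singular covariance $\Sigma$, this is the MSE matrix of the best linear unbiased predictor, with
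$$
Q=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}.
$$
Normality is not needed. Direct estimation corresponds to $Q=0$. If $Q+W$ is singular, some $\theta_j$ is not estimable. We then put $H=-\infty$, regard the largest MSE as infinite, and exclude such $W$ from formulas involving $C$.

\medskip
{\bf Bayesian model (B).} The vector $\theta$ has a prior distribution $\Pi$ which has moments of all orders and is not concentrated on a hyperplane. One observes $W^{1/2}\theta+\xi$, where $\xi$ is an independent standard normal vector. Here $K$ is the posterior covariance matrix, $C(W)=\E K$ is the MSE matrix of the posterior mean, and $H(W)$ is twice the mutual information between $\theta$ and the observation.

\medskip
We call the model {\em log-concave} if it is of type (L), or of type (B) with a log-concave prior density. We shall use two known facts. First, in every model, along a segment $W_t=W+t\Delta$ of information matrices,
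\be\label{der}
\tfrac{d}{dt}\,H(W_t)=\tr \Delta C(W_t),\qquad \tfrac{d}{dt}\,C(W_t)=-\E K\Delta K,
\ee
where $K$ is computed at $W_t$. Second, in a log-concave model, with $K$ computed at $W$,
\be\label{BL}
KWK\preceq K.
\ee

In (L) both facts are elementary. In (B) with non-singular $W$, formulas \eqref{der} are due to Palomar and Verd\'u (2006) and Payar\'o and Palomar (2009); see Reeves, Pfister and Dytso (2018) for the present parametrization. For \eqref{BL} recall the inequality of Brascamp and Lieb (1976), Th. 5.1: {\em if a density is the product of $\exp(-x^TWx/2)$ and a log-concave function, then its covariance matrix satisfies $K\preceq W^{-1}$.} The posterior has this form, so $K^{1/2}WK^{1/2}\preceq I$, which is \eqref{BL}.

Both facts extend to singular $W$ by continuity. Indeed, the posterior is proportional to $\exp(-\frac12\|W^{1/2}(\theta-x)+\xi\|^2)\,\Pi(dx)$. By dominated convergence its normalizing constant and its moments are continuous in $W$ for fixed $(\theta,\xi)$. Jensen's inequality and the moment assumption give uniform integrability.

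By \eqref{der}, $H$ is increasing and $C$ is decreasing in $W$. Moreover, $H$ is strictly concave, since its second derivative $-\E\tr(K^{1/2}\Delta K^{1/2})^2$ is negative for $\Delta\ne0$.

\begin{theorem}\label{key}
Let $W$ and $W'$ be two information matrices.

(i) In every model
$$
\tr WC(W')\ \ge\ \tr WC(W)-\tr W'C(W).
$$

(ii) In a log-concave model, for every $\eta\in[0,1/2]$,
\be\label{main}
\tr WC(W')\ \ge\ 2\eta\,\tr WC(W)-\eta^2\,\tr W'C(W).
\ee
\end{theorem}
\begin{proof}
(i) Concavity of $H$ at $W$, monotonicity, and concavity at $W'$ give, in this order,
$$
\tr (W-W')C(W)\le H(W)-H(W')\le H(W+W')-H(W')\le \tr WC(W').
$$

(ii) We move the information matrix and the matrix of weights at the same time. Put
$$
\Delta=W'-W,\qquad M=2\eta W-\eta^2W',\qquad N=W-M=(1-2\eta)W+\eta^2W'.
$$
Since $\eta\le 1/2$, we have $N\succeq0$. Let $W_t=W+t\Delta$ and
$$
F(t)=\tr (M+tN)\,C(W_t),\qquad 0\le t\le 1.
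$$
Inequality \eqref{main} says that $F(1)\ge F(0)$.

Fix $t$, let $K$ be computed at $W_t$, and write $\langle A,B\rangle=\tr AKBK$ for symmetric $A$ and $B$. This is a symmetric bilinear form, and $\langle A,A\rangle=\tr(K^{1/2}AK^{1/2})^2\ge0$. By \eqref{BL} and $N\succeq 0$ we have $\tr NK\ge\langle N,W_t\rangle$. Therefore \eqref{der} yields
\begin{align*}
F'(t)&=\E\big[\tr NK-\langle M+tN,\Delta\rangle\big]\\
&\ge \E\big[\langle N,W+t\Delta\rangle-\langle M+tN,\Delta\rangle\big]\\
&=\E\big[\langle M+N,W\rangle-\langle M,W'\rangle\big]\\
&=\E\langle W-\eta W',\,W-\eta W'\rangle\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

For $w\in[0,\infty)^J$ we write $C(w)$ and $H(w)$ for the values at $W=\diag(w)$, and $|w|=\sum_jw_j$. We call $w$ an {\em equal-precision allocation at level $T$} if
\be\label{ep}
C_{jj}(w)\le T\quad\mbox{for all }j,\qquad C_{jj}(w)=T\quad\mbox{whenever }w_j>0.
\ee
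Strict inequality has to be allowed for unsampled subpopulations, since the model alone may already estimate them well enough.

\begin{proposition}\label{exist}
In every model and for every $T>0$, conditions \eqref{ep} have a unique solution $w(T)$, namely the maximizer of $H(w)-T|w|$. It is continuous in $T$ and $w_j(T)\le 1/T$. In a log-concave model $w_j(T)\to\infty$ as $T\to0$, for every $j$.
\end{proposition}
\begin{proof}
We have $C_{jj}(w)\le1/w_j$. In (B) this follows by comparison with the direct estimator, and in (L) from \eqref{BL}. Hence $H(w)-T|w|$ decreases in $w_j$ when $w_j>1/T$, and its maximum over $[0,\infty)^J$ is attained in $[0,1/T]^J$. The maximizer is unique by strict concavity. By \eqref{der}, conditions \eqref{ep} are the necessary and sufficient first order conditions for the maximum. If $T_k\to T$, every limit point of $w(T_k)$ is a maximizer for $T$, which proves continuity.

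In (L) we have $C_{jj}(w)\ge 1/(Q_{jj}+w_j)$. In (B), $C_{jj}(w)$ is at least the MSE obtained when all $\theta_i$, $i\ne j$, are revealed. If the prior has a density, the latter is a positive non-increasing function of $w_j$ alone. In both cases $C_{jj}(w(T))\le T$ forces $w_j(T)\to\infty$ as $T\to0$.
\end{proof}

\begin{theorem}\label{curve}
Let $w=w(T)\ne0$, and let $w'$ be any allocation with $|w'|\le s|w|$, where $s>0$.

(i) In every model $\max_jC_{jj}(w')\ge(1-s)T$.

(ii) In a log-concave model $\max_jC_{jj}(w')\ge\varphi(s)T$, with $\varphi$ defined in \eqref{phi}.

\noindent Both bounds hold even for the weighted mean $\sum_jw_jC_{jj}(w')/|w|$ in place of the maximum.
\end{theorem}
\begin{proof}
Let $W=\diag(w)$ and $W'=\diag(w')$. By \eqref{ep},
$$
\tr WC(w)=T|w|\qquad\mbox{and}\qquad \tr W'C(w)\le sT|w|.
$$
Theorem \ref{key} bounds the weighted mean from below by $(1-s)T$ in case (i), and by $(2\eta-\eta^2s)T$ in case (ii). Take $\eta=\min\{1/2,\,1/s\}$.
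\end{proof}

Both parts are sharp, as we show in Theorem \ref{sharp}.

\subsection{Application to a fixed total sample size}
Let $w_j=n_j/\sigma_j^2$ and let $\rho$ be as in \eqref{phi}. Design effects and costs per unit may be included in $\sigma_j^2$. The minimax MSE for a sample of total size $n$ is
$$
T^*(n)=\inf\Big\{\max_jC_{jj}(w):\ \sum_j\sigma_j^2w_j\le n\Big\}.
$$

\begin{theorem}\label{price}
In a log-concave model, for every $n>0$ there is an equal-precision allocation of total size $n$, and it is unique if $\rho=1$. The level $T$ of any such allocation satisfies
$$
T^*(n)\ \le\ T\ \le\ \frac{T^*(n)}{\varphi(\rho)}.
$$
In particular, $T\le\frac43\,T^*(n)$ if $\rho=1$. The constant is the best possible for every $\rho\ge1$, already among normal priors.
\end{theorem}
\begin{proof}
By Proposition \ref{exist}, the function $T\mapsto\sum_j\sigma_j^2w_j(T)$ is continuous, tends to $\infty$ as $T\to0$ and tends to $0$ as $T\to\infty$. Thus it takes the value $n$. If $\rho=1$, such an allocation maximizes the strictly concave function $H$ over allocations of size $n$, so it is unique.

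Let $w=w(T)$ have size $n$. Any $w'$ of size at most $n$ satisfies
$$
|w'|\le \frac{n}{\min_j\sigma_j^2}\le\rho|w|,
$$
and Theorem \ref{curve}(ii) applies with $s=\rho$. Sharpness follows from Theorem \ref{sharp}(a).
\end{proof}

The next theorem is the same result in the language of experimental design. Let $\mathcal X\subset\mathbb R^J$ be compact, and let a trial at $x\in\mathcal X$ measure $x^T\theta$ with unit error variance. A design is a probability measure $\mu$ on $\mathcal X$. With $n$ trials its information matrix is $W(\mu)=n\int xx^T\mu(dx)$, and the MSE of prediction at $x$ is $d(x,\mu)=x^TC(W(\mu))x$. In (L), a design maximizing $H(W(\mu))$ is called Bayesian $D$-optimal.

\begin{theorem}\label{KW}
In a log-concave model let $\mu_0$ maximize $H(W(\mu))$, the maximum being finite. Then
$$
\max_{x\in\mathcal X}d(x,\mu_0)\ \le\ \tfrac43\,\inf_\mu\,\max_{x\in\mathcal X}d(x,\mu),
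$$
and $4/3$ cannot be replaced by a smaller constant.
\end{theorem}
\begin{proof}
Put $T=\int d(x,\mu_0)\,\mu_0(dx)$. Differentiating $H$ at $\mu_0$ towards the point mass at $x$ we get $d(x,\mu_0)\le T$ for all $x\in\mathcal X$. Now \eqref{main} with $W=W(\mu_0)$, $W'=W(\mu)$ and $\eta=1/2$ gives $\int d(x,\mu)\,\mu_0(dx)\ge T-T/4$. For sharpness take $\mathcal X=\{e_1,\ldots,e_J\}$ and use Theorem \ref{sharp}(a) with $s=1$.
\end{proof}

\begin{remark}\label{hier}
A hierarchical prior with unknown variance components is typically a mixture of log-concave priors. Let $C^0(w)\preceq C(w)$ be the MSE matrix which would be obtained if the mixing parameter were revealed, averaged over that parameter. Inequality \eqref{main} is linear in $C$, so it holds for $C^0$. For $w=w(T)\ne0$ define $\delta$ by $\sum_jw_jC^0_{jj}(w)=(1-\delta)T|w|$. Thus $\delta$ is the share of the MSE which is due to estimating the mixing parameter. Then $\max_jC_{jj}(w')\ge(3/4-\delta)T$ whenever $|w'|\le|w|$.
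\end{remark}

\begin{remark}\label{integer}
There is also an integer version. In (L) let all $\sigma_j$ equal $\sigma$, and take an integer allocation $w$ of size $n$ for which no transfer of a single unit increases $\det(Q+W)>0$. Put $p_j=C_{jj}(w)/\sigma^2$ and $p=\max_jp_j$. As in the usual analysis of exchange algorithms, a transfer from $U_j$ to $U_k$ multiplies the determinant by at least $(1-p_j)(1+p_k)$. Hence $p_j\ge p/(1+p)\ge p-p^2$ in every sampled subpopulation, and \eqref{main} with $\eta=1/2$ gives $T^*(n)\ge(3/4-p)\max_jC_{jj}(w)$.
\end{remark}

\subsection{Models in which equal precision is exactly optimal}
For the standard spatial and nested models the equivalence of equal and optimal precision survives in full.

\begin{theorem}\label{markov}
In model (L) assume that $\rho=1$ and that $Q$ is diagonally dominant, that is, $Q_{jj}\ge\sum_{k\ne j}|Q_{jk}|$ for all $j$. Then for every $n>0$ the equal-precision allocation of size $n$ has level $T=T^*(n)$.
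\end{theorem}
\begin{proof}
Let $w$ be this allocation, $S=\{j:w_j>0\}$, $A=Q+W$ and $P=A^{-1}$. Among probability vectors supported in $S$, let $\mu$ minimize $\sum_{i,j}\mu_i\mu_jP_{ij}^2$. Denote the minimum by $r>0$ and put $r_j=\sum_i\mu_iP_{ij}^2$. The first order conditions give $r_j\ge r$ on $S$, with equality on the support of $\mu$.

We claim that $r_j\le r$ for all $j$. Suppose not. Then the set $Z$ on which $r_j$ is maximal is disjoint from the support of $\mu$. Consider the vectors $q_j=(\sqrt{\mu_i}\,P_{ji})_{i=1,\ldots,J}$, for which $\|q_j\|^2=r_j$. For $j\in Z$ the identity $AP=I$ gives $\sum_kA_{jk}q_k=0$. Hence
$$
A_{jj}\|q_j\|\le\sum_{k\ne j}|A_{jk}|\,\|q_k\|\le\sum_{k\ne j}|A_{jk}|\,\|q_j\|\le A_{jj}\|q_j\|.
$$
Equality in the middle step forces $A_{jk}=0$ for $j\in Z$, $k\notin Z$. So $A$ and $P$ are block diagonal with respect to $Z$ and its complement. Then $r_j=0$ on $Z$, a contradiction.

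Thus $r_j=r$ on $S$ and $r_j\le r$ elsewhere. Let $|w'|\le|w|$ and let $B=Q+W'$ be non-singular. From $(B^{-1}-P)B(B^{-1}-P)\succeq0$ we get $C(w')\succeq P-P(W'-W)P$. Consequently,
$$
\sum_i\mu_iC_{ii}(w')\ \ge\ T-\sum_j(w_j'-w_j)r_j\ \ge\ T-r(|w'|-|w|)\ \ge\ T.\qedhere
$$
\end{proof}

\begin{remark}
The assumption holds for intrinsic conditional autoregressions, where $Q$ is the Laplacian of a weighted graph, and for their usual proper versions. Diagonal dominance is preserved by Schur complements, that is, by integrating out latent effects. So the theorem also covers the model of Besag, York and Molli\'e (1991), and any model with a common unknown mean and nested random effects. In both cases the joint precision matrix of $\theta$ and the latent means is a Laplacian. The vector $\mu$ is an equilibrium measure in the sense of potential theory. For Hadamard powers of potential matrices see Dellacherie, Mart\'{\i}nez and San Mart\'{\i}n (2009).
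\end{remark}

\subsection{Unit-by-unit allocation}\label{seq}
When the final sample size is not known in advance, the natural form of the equal-precision principle is to {\em give each next unit to a subpopulation whose current MSE is the largest}. This is the algorithm of Wynn (1970), also called uncertainty sampling. The guarantees of Madan et al. (2019) for greedy design concern the case without a prior and samples larger than the dimension. The bound through information gain, which follows from Srinivas et al. (2010), allows a prior but can exceed $T^*(n)$ by a factor of order $\log n$. We show that a constant factor suffices, for all $n$ at once.

\begin{theorem}\label{greedy}
In model (L) let $Q$ be non-singular (it may include the information from an initial sample), and put $\sigma^2=\max_j\sigma_j^2$. Let $T_k$ be the largest MSE after $k$ units have been allocated by the above rule. Then for every $n\ge1$
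$$
T_n\le\rho\,(2+\varepsilon_n)\,T^*(n),\qquad\mbox{where}\qquad \varepsilon_n=\frac{T_n}{\sigma^2}\Big(2+\log\frac{T_0}{T_n}\Big).
$$
In particular, if $T_0\le\sigma^2$ then $T_n\le4\rho\,T^*(n)$ for all $n\ge1$.
\end{theorem}
\begin{proof}
By rescaling we may take $\sigma=1$. Fix $w'$ of size at most $n$, so that $|w'|\le\rho n$. Put $B=Q+W'$ and $T'=\max_jC_{jj}(w')$. For $A\succeq Q$ define
$$
\Phi(A)=\tr\big(B^{1/2}A^{-1}B^{1/2}-I\big)_+,
$$
the sum of the positive eigenvalues of the matrix in brackets. It is non-increasing in $A$. The matrix $B^{1/2}A^{-1}B^{1/2}$ has the same eigenvalues as $A^{-1/2}BA^{-1/2}\preceq I+A^{-1/2}W'A^{-1/2}$. Hence
\be\label{upper}
\Phi(A)\le\tr W'A^{-1}\le\rho n\max_j(A^{-1})_{jj}.
\ee

Next we bound the gain from one unit. Let $A'=A+e_je_j^T$, $d=(A^{-1})_{jj}$ and $p=d/(1+d)$, and assume that $p\ge2T'$. Put $V=B^{1/2}(A')^{-1}B^{1/2}$ and $x=B^{-1/2}e_j$. Then $\|x\|^2\le T'$, and the Sherman--Morrison formula gives
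$$
x^TVx=p,\qquad B^{1/2}A^{-1}B^{1/2}=V+(1+d)Vxx^TV.
$$
Let $E$ be the spectral projection of $V$ corresponding to eigenvalues greater than $1$. Since $\tr Y_+\ge\tr EY$ for every symmetric $Y$,
$$
\Phi(A)-\Phi(A')\ge(1+d)\,x^TV^2Ex.
$$
For $r\ge2$ and all $t\ge0$ we have $t^2\mathbf 1_{\{t>1\}}\ge2rt-r^2$. With $r=p/T'$ this gives $x^TV^2Ex\ge2rp-r^2T'=p^2/T'$. Therefore
\be\label{gain}
\Phi(A)-\Phi(A')\ge \frac{g(d)}{T'},\qquad\mbox{where}\quad g(d)=\frac{d^2}{1+d}.
\ee

If $T_n/(1+T_n)<2T'$, then $T_n\le(2+2T_n)T'\le\rho(2+\varepsilon_n)T'$. Otherwise \eqref{gain} applies at each of the first $n$ steps, because $T_k\ge T_n$ for $k\le n$ and a unit from $U_j$ adds at least $e_je_j^T$ to the information matrix. Let $z_k$ be the value of $\Phi/(\rho n)$ after $k$ steps. By \eqref{upper}, $0\le z_k\le T_k$. Since $g$ is increasing, for $k<n$
$$
\int_{z_{k+1}}^{z_k}\frac{dz}{g(\max\{z,T_n\})}\ \ge\ \frac{z_k-z_{k+1}}{g(T_k)}\ \ge\ \frac1{\rho nT'}.
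$$
Summing over $k=0,\ldots,n-1$ we obtain
$$
\frac1{\rho T'}\le\int_0^{T_0}\frac{dz}{g(\max\{z,T_n\})}=\frac2{T_n}+1-\frac1{T_0}+\log\frac{T_0}{T_n}\le\frac{2+\varepsilon_n}{T_n}.
$$
So $T_n\le\rho(2+\varepsilon_n)T'$ in both cases, and we take the infimum over $w'$. The last assertion follows from $t(2-\log t)\le2$ for $0<t\le1$.
\end{proof}

\section{The price of equal precision in two-stage sampling}
Now the sample is limited by the number $m$ of primary sampling units (PSU's) and the expected number $n$ of secondary sampling units (SSU's). We first describe which precisions of direct estimators are attainable, and then apply Theorem \ref{curve}.

\subsection{Attainable precisions}
Let $U_j$ receive $mx_j$ PSU's and $nz_j$ SSU's, where $\sum_jx_j\le1$ and $\sum_jz_j\le1$. For each scheme in Section 3 of WW, the Cauchy--Schwarz inequality shows that the best allocation inside $U_j$ gives the direct estimator the relative variance
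\be\label{psi}
\frac1{w_j}=\frac{a_j^2}{x_j}+\frac{b_j^2}{z_j}-c_j.
\ee
Here $a$, $b$ and $c$ are the vectors of population quantities which define their matrix
$$
D=aa^T+bb^T-\diag(c).
$$
We take \eqref{psi} as the variance of the direct estimator of $\theta_j$, with $a_j,b_j>0$ and $c_j\ge0$, and put $w_j=0$ if $U_j$ is not sampled. As in WW, upper bounds on sample sizes in strata are not imposed. For $w\ne0$ let
$$
\omega_j=\frac{w_j}{1+c_jw_j},\qquad G(w)=\sum_{j=1}^J\omega_j\begin{bmatrix}a_j^2&a_jb_j\\a_jb_j&b_j^2\end{bmatrix}.
$$
Let $\lambda(w)$ be the largest eigenvalue of $G(w)$, with $\lambda(0)=0$. By the Perron--Frobenius theorem it has a unit eigenvector $v=(v_1,v_2)^T$ with positive coordinates. Put $\gamma_j=v_1a_j+v_2b_j$.

\begin{proposition}\label{att}
A vector $w\ne0$ is attainable if and only if $\lambda(w)\le1$. It is then attained by
\be\label{shares}
x_j=\frac{\omega_j\gamma_ja_j}{v_1},\qquad z_j=\frac{\omega_j\gamma_jb_j}{v_2},\qquad j=1,\ldots,J,
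\ee
for which $\sum_jx_j=\sum_jz_j=\lambda(w)$.
\end{proposition}
\begin{proof}
For $w_j>0$, equation \eqref{psi} reads $a_j^2/x_j+b_j^2/z_j=1/\omega_j$. The Cauchy--Schwarz inequality then gives $\omega_j\gamma_j^2\le v_1^2x_j+v_2^2z_j$. Summing over $j$ we get $\lambda(w)=v^TG(w)v\le1$. Conversely, for \eqref{shares} and $w_j>0$,
$$
\frac{a_j^2}{x_j}+\frac{b_j^2}{z_j}=\frac{v_1a_j+v_2b_j}{\omega_j\gamma_j}=\frac1{\omega_j},
$$
and the equation $G(w)v=\lambda(w)v$ says that both sums equal $\lambda(w)$.
\end{proof}

\subsection{Application to equal-precision allocation}
\begin{theorem}\label{two}
Consider a log-concave model, and assume that the largest eigenvalue $\lambda_0$ of $D$ is positive. Then there is a smallest level $T$ at which equal precision is attainable. It satisfies $T\le\lambda_0$ and $\lambda(w(T))=1$, and the allocation is given by \eqref{shares} with $w=w(T)$. For direct estimation ($Q=0$) we have $T=\lambda_0$.

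Moreover, let $\rho=\max_j\gamma_j^2/\min_j\gamma_j^2$, computed at $w(T)$. Let $w'$ result from any shares $x_j',z_j'$ within the same two budgets, and suppose that for some $f\in[0,1)$ the finite population corrections satisfy $c_j\le f\,(a_j^2/x_j'+b_j^2/z_j')$ in all sampled subpopulations. Then
$$
\max_jC_{jj}(w')\ \ge\ \varphi\Big(\frac{\rho}{1-f}\Big)\,T.
$$
\end{theorem}
\begin{proof}
Let $w^0=(1/\lambda_0,\ldots,1/\lambda_0)$ and $\Omega=(\lambda_0I+\diag(c))^{-1}$. The matrix $G(w^0)$ has the same non-zero eigenvalues as
$$
\Omega^{1/2}(aa^T+bb^T)\Omega^{1/2}=I+\Omega^{1/2}(D-\lambda_0I)\Omega^{1/2}.
$$
Since $D-\lambda_0I\preceq0$ is singular, $\lambda(w^0)=1$. The function $\lambda$ is continuous and non-decreasing, and it increases strictly when all coordinates of $w$ do. By Proposition \ref{exist}, $\lambda(w(\lambda_0))\le1$, while $\lambda(w(t))>1$ for small $t$. Hence there is a smallest $T$ with $\lambda(w(T))\le1$. It satisfies $T\le\lambda_0$ and $\lambda(w(T))=1$, and Proposition \ref{att} gives the allocation. If $Q=0$ then $w_j(T)=1/T$, so $T=\lambda_0$.

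For the second part, Proposition \ref{att} yields
$$
\sum_j\gamma_j^2\omega_j'=v^TG(w')v\le1=\sum_j\gamma_j^2\omega_j.
$$
Here $\omega_j\le w_j$ and $\omega_j'=w_j'(1-c_j\omega_j')\ge(1-f)w_j'$. Thus $|w'|\le\rho|w|/(1-f)$, and Theorem \ref{curve}(ii) applies.
\end{proof}

If $c=0$ and $b$ is proportional to $a$, the two budgets reduce to one. So for $f=0$ the bound is sharp for every $\rho$, as in Theorem \ref{price}.

\section{Examples}
One family of populations shows that both bounds of Theorem \ref{curve} are exact. In it, a single subpopulation is the best source of information about an effect common to all, but equal precision leaves it unsampled.

\begin{theorem}\label{sharp}
Let $s>0$ and $\varepsilon>0$. There are a prior, an equal-precision allocation $w\ne0$ at some level $T$, and an allocation $w'$ with $|w'|=s|w|$ and support disjoint from that of $w$, with either of the following properties.

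(a) The prior is normal and $\max_jC_{jj}(w')\le(\varphi(s)+\varepsilon)T$.

(b) Provided $s\le1$: there are two subpopulations and $\max_jC_{jj}(w')\le(1-s+\varepsilon)T$.
\end{theorem}
\begin{proof}
Take $k+1$ subpopulations with
$$
\theta_0=\kappa u,\qquad\theta_j=u+\zeta_j,\quad j=1,\ldots,k,
$$
where $u,\zeta_1,\ldots,\zeta_k$ are independent and the $\zeta_j$ are centred normal with variance $\nu>0$. Let
$$
w=(0,1/k,\ldots,1/k),\qquad w'=(s,0,\ldots,0).
$$
Denote by $R(t)$ the MSE of the posterior mean of $u$ from one observation of $u$ with normal error of variance $1/t$, and put $\alpha=k/(k+\nu)$. Under $w$ the mean of the $k$ direct estimators is sufficient for $u$ and has error variance $1/\alpha$. Given $u$ and the data, $\theta_j$ has variance $\alpha\nu$, and its mean is $\alpha u$ plus a function of the data. Hence, for $j\ge1$,
\begin{align*}
C_{00}(w)&=\kappa^2R(\alpha), & C_{jj}(w)&=\alpha^2R(\alpha)+\alpha\nu,\\
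C_{00}(w')&=\kappa^2R(\kappa^2s), & C_{jj}(w')&=R(\kappa^2s)+\nu.
\end{align*}
Whenever $C_{00}(w)\le C_{11}(w)$, the allocation $w$ has equal precision at level $T=C_{11}(w)$.

(a) Let $u$ be normal with variance $L$, so that $R(t)=1/(t+1/L)$, and let $\kappa^2<1+\nu$. As $k,L\to\infty$, the four quantities above tend to
$$
\kappa^2,\qquad 1+\nu,\qquad \frac1s,\qquad \frac1{\kappa^2s}+\nu.
$$
So $w$ eventually has equal precision. Letting next $\kappa^2\uparrow1+\nu$, the ratio $\max_jC_{jj}(w')/T$ tends to
$$
\frac1{1+\nu}\,\max\Big\{\frac1s,\ \frac1{(1+\nu)s}+\nu\Big\}.
$$
For $s<2$ and $\nu=2/s-1$ this equals $1-s/4$. For $s\ge2$ it tends to $1/s$ as $\nu\to0$.

(b) Take $k=1$ and fix $\tau$, $\kappa$ and $\beta$ such that
$$
\frac1s<\kappa^2<1+\tau\qquad\mbox{and}\qquad\frac1{\kappa^2s}<\beta<1.
$$
Let $u=h$ with probability $p$ and $u=0$ otherwise, where $h^2=2\beta\log(1/p)$. Put $\nu=\tau ph^2$ and let $p\to0$, so that $\alpha\to1$.

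Let $\pi$ be the posterior probability of $u=h$ after an observation with error variance $1/t$. Then
$$
R(t)=h^2\,\E\pi(1-\pi)=ph^2\,\E(1-\pi\mid u=h).
$$
Given $u=h$, with a standard normal $\xi$,
$$
\log\frac{\pi}{1-\pi}=\log\frac p{1-p}+\frac{th^2}2+h\sqrt t\,\xi=(t\beta-1)\log\frac1p+O_P\Big(\sqrt{\log\tfrac1p}\Big).
$$
Thus $R(t)/(ph^2)$ tends to $1$ if $t\beta<1$ and to $0$ if $t\beta>1$. Also $R(1)\le R(\alpha)\le ph^2$. So the four quantities divided by $ph^2$ tend to $\kappa^2$, $1+\tau$, $0$ and $\tau$. Hence $w$ eventually has equal precision, and the ratio tends to $\tau/(1+\tau)$. This is arbitrarily close to $1-s$ when $1+\tau$ is close to $1/s$.
\end{proof}

For sharpness in Theorem \ref{price}, use (a) with $s=\rho$, $\sigma_0^2=n/\rho$ and $\sigma_j^2=n$ for $j\ge1$. Both allocations then have size $n$. Part (b) with $s=1$ shows that no finite constant exists without log-concavity. Part (a) with small $s$ shows that the comparison has to be made between precisions at a given budget: a given level $T$ can sometimes be reached with an arbitrarily small fraction of the equal-precision sample.

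To see what size $\rho$ may have in practice, we use the optimal numbers $m_j$ of PSU's and $n_j$ of SSU's reported for the 16 regions of the Polish Labour Force Survey in Table 1 of WW. We neglect rounding and the corrections $c_j$. By \eqref{shares}, $a_j^{-2}$ is then a positive combination of $1/m_j$ and $n_j/m_j^2$, and $b_j^{-2}$ is a positive combination of $1/n_j$ and $m_j/n_j^2$, with coefficients independent of $j$. Across the regions these four quantities vary by factors of about $1.61$, $2.04$, $1.56$ and $1.92$. Hence $\rho<2.1$ for every positive $v$. With these variances, whichever log-concave model links the regions, the root MSE under equal precision is less than $1.45$ times the minimax one.

\section{Conclusions}
When subpopulations borrow strength, equal precision is no longer optimal, but in log-concave models the loss is bounded in terms of the spread of sampling costs alone. The exact worst-case factor is $4/(4-\rho)$ for $\rho\le2$ and $\rho$ for $\rho\ge2$. It does not depend on the number of subpopulations, the covariates, the correlations or the budget. For an arbitrary prior and equal costs, Theorem \ref{curve}(i) still shows that the equal-precision level for $2n$ units is at most $2T^*(n)$.

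Priority levels $\kappa_j$, that is, target MSE's $\kappa_jT$, are handled by replacing $\theta_j$ with $\theta_j/\sqrt{\kappa_j}$ and $\sigma_j^2$ with $\sigma_j^2/\kappa_j$. In particular, if the aim is the same effective sample size $\sigma_j^2/C_{jj}$ in all subpopulations, the factor $4/3$ holds whatever the $\sigma_j^2$ are.

All MSE's here are taken with respect to the model as well as the sampling errors, and the sampling variances are treated as known. We do not know whether the constant $2$ in Theorem \ref{greedy} is the best possible.

\vspace{8mm}\small
\noindent{\bf References}

\begin{enumerate}
\item {\sc Besag, J., York, J., Molli\'e, A.} Bayesian image restoration, with two applications in spatial statistics. {\em Ann. Inst. Statist. Math.} {\bf 43} (1991), 1-20.

\item {\sc Brascamp, H.J., Lieb, E.H.} On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal.} {\bf 22} (1976), 366-389.

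\item {\sc Camilleri, R., Katz-Samuels, J., Jamieson, K.} High-dimensional experimental design and kernel bandits. {\em Proc. Int. Conf. Machine Learning} (2021).

\item {\sc Chaloner, K., Verdinelli, I.} Bayesian experimental design: a review. {\em Statist. Sci.} {\bf 10} (1995), 273-304.

\item {\sc Choudhry, G.H., Rao, J.N.K., Hidiroglou, M.A.} On sample allocation for efficient domain estimation. {\em Survey Meth.} {\bf 38} (2012), 23-29.

\item {\sc Correa, J.R., Schulz, A.S., Stier-Moses, N.E.} A geometric approach to the price of anarchy in nonatomic congestion games. {\em Games Econom. Behav.} {\bf 64} (2008), 457-469.

\item {\sc Dellacherie, C., Mart\'{\i}nez, S., San Mart\'{\i}n, J.} Hadamard functions of inverse $M$-matrices. {\em SIAM J. Matrix Anal. Appl.} {\bf 31} (2009), 289-315.

\item {\sc Eldan, R.} Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.} {\bf 23} (2013), 532-569.

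\item {\sc Fay, R.E., Herriot, R.A.} Estimates of income for small places: an application of James-Stein procedures to census data. {\em J. Amer. Statist. Assoc.} {\bf 74} (1979), 269-277.

\item {\sc Johnson, M.E., Moore, L.M., Ylvisaker, D.} Minimax and maximin distance designs. {\em J. Statist. Plann. Inference} {\bf 26} (1990), 131-148.

\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Statist. Anal.} {\bf 103} (2019), 563-592.

\item {\sc Kiefer, J., Wolfowitz, J.} The equivalence of two extremum problems. {\em Canad. J. Math.} {\bf 12} (1960), 363-366.

\item {\sc Longford, N.T.} Sample size calculation for small-area estimation. {\em Survey Meth.} {\bf 32} (2006), 87-96.

\item {\sc Lozano, A., Tulino, A.M., Verd\'u, S.} Optimum power allocation for parallel Gaussian channels with arbitrary input distributions. {\em IEEE Trans. Inform. Theory} {\bf 52} (2006), 3033-3051.

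\item {\sc Madan, V., Singh, M., Tantipongpipat, U., Xie, W.} Combinatorial algorithms for optimal design. {\em Proc. Conf. Learning Theory} (2019).

\item {\sc Molefe, W.B., Clark, R.G.} Model-assisted optimal allocation for planned domains using composite estimation. {\em Survey Meth.} {\bf 41} (2015), 377-387.

\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision optimal allocation in two-stage sampling. {\em Appl. Math.} {\bf 28} (2001), 73-82.

\item {\sc Palomar, D.P., Verd\'u, S.} Gradient of mutual information in linear vector Gaussian channels. {\em IEEE Trans. Inform. Theory} {\bf 52} (2006), 141-154.

\item {\sc Payar\'o, M., Palomar, D.P.} Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. {\em IEEE Trans. Inform. Theory} {\bf 55} (2009), 3613-3628.

\item {\sc Pilz, J.} {\em Bayesian Estimation and Experimental Design in Linear Regression Models}, Wiley, Chichester 1991.

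\item {\sc Rao, J.N.K., Molina, I.} {\em Small Area Estimation}, 2nd ed., Wiley, Hoboken 2015.

\item {\sc Reeves, G., Pfister, H.D., Dytso, A.} Mutual information as a function of matrix SNR for linear Gaussian channels. {\em Proc. IEEE Int. Symp. Inform. Theory} (2018).

\item {\sc Roughgarden, T., Tardos, \'E.} How bad is selfish routing? {\em J. ACM} {\bf 49} (2002), 236-259.

\item {\sc Srinivas, N., Krause, A., Kakade, S., Seeger, M.} Gaussian process optimization in the bandit setting: no regret and experimental design. {\em Proc. Int. Conf. Machine Learning} (2010).

\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. arXiv:1503.08686 (2015).

\item {\sc Wynn, H.P.} The sequential generation of $D$-optimum experimental designs. {\em Ann. Math. Statist.} {\bf 41} (1970), 1655-1664.
\end{enumerate}
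\end{document}
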